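# Robustness in lazy training: The weights, the gates, and one second moment

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bound of Zhu, Liu, Chrysos and Cevher (2022) on the average robustness of deep ReLU networks under lazy training. By the Cauchy–Schwarz inequality, the changes that training makes to the weights and gates can be replaced by independent noise. A single second-moment recursion then gives the bound at every width, depth and initialization scale, without its exponential correction term. The original statement does not quantify laziness, and we show that it is false unless this is done. We state explicit conditions, and we also prove a width-uniform bound for gradient training with no assumption on the gates.

## 1 Introduction

Neural networks can react strongly to small changes of their input, and theory has disagreed on whether width makes this worse. The upper bounds of Wu et al. (2021) and Huang et al. (2021) grow with the width. Zhu et al. (2022) proposed one that does not, for the following quantity.

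**Definition 1** (*perturbation stability*). Let $J_f(x)$ be the input Jacobian of a trained network $f$. Then
$$\mathscr P(f,\epsilon)=\mathbb E\,\|J_f(x)\,u\|,$$
where the expectation is over the initialization, a test point $x\sim\mathcal D_X$, and a vector $u$ uniform in the ball of radius $\epsilon$.

Consider a network of depth $L$, width $m$ and output dimension $o$. Its first, middle and last layers are initialized with standard deviations $\beta_1,\beta,\beta_L$. With $\gamma=\beta/\sqrt{2/m}$, the main result of Zhu et al. (their Theorem 1) states that under lazy training
$$\frac{\mathscr P(f,\epsilon)}{\epsilon}\lesssim\Big(\sqrt{L^3m^2\beta_1^2\beta_L^2}\;e^{-m/L^3}+\sqrt{mo\,\beta_1^2\beta_L^2}\Big)\gamma^{L-2}.\tag{1}$$

Their proof assumes that the weights move by at most some $\omega$, but never fixes $\omega$. Without a quantitative condition, (1) is false, so any proof must supply one. Our contributions are as follows.

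- **A short proof (Theorem 1).** Under explicit bounds on how the weights and gates change, (1) holds with an absolute constant and without its first term. The proof is Appendix A and uses no outside result.
- **Gradient training (Theorem 2).** The hypothesis on the gates can be dropped for networks obtained by gradient steps. The constant is independent of the width, and it is absolute below a width-independent laziness threshold.
- **Necessity (Theorem 3).** A gradient step with vanishing relative movement can violate (1). We also find the sharp order in $m$ of the radius within which arbitrary changes of the weights are harmless.

**Table 1.** The bound $\sqrt{mo/2}\,\beta_1\beta_L\gamma^{L-2}$ on $\mathscr P/\epsilon$, before the training factor of Theorem 1 or 2. The input dimension is $d$.

| Initialization | $(\beta_1^2,\beta^2,\beta_L^2)$ | Bound |
|---|---|---|
| LeCun | $(1/d,\,1/m,\,1/m)$ | $\sqrt{o/(2d)}\;2^{-(L-2)/2}$ |
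| He | $(2/d,\,2/m,\,2/m)$ | $\sqrt{2o/d}$ |
| NTK | $(2/m,\,2/m,\,1/o)$ | $1$ |

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $e_r$ for a coordinate vector and $\phi(a)=\max(a,0)$. A vector or matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$.

## 2 Related work

**Robustness and over-parameterization:** The only earlier argument for (1) that we know is that of Zhu et al. (2022). It uses five lemmas, together with Lemmas 7.4, 8.6 and 8.7 of Allen-Zhu et al. (2019) on perturbed matrix products. Dohmatob and Bietti (2022) study a related average for two-layer networks. Kim and Yang (2024) follow the input Jacobian of wide deep networks through training, for smooth activations.

**Techniques for wide networks:** Several of our ingredients are known.

- The second-moment recursion at initialization goes back to He et al. (2015). For Jacobians, see Hanin and Nica (2020) and Lemma 5 of Zhu et al.
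- Controlling gate changes by Gaussian anti-concentration is standard (Du et al., 2019).
- Replacing factors one at a time is in the spirit of Lindeberg's method.
- Appendix B splits a preactivation change into a coordinatewise small part and a Euclidean remainder, as Allen-Zhu et al. do. It also uses Gaussian conditioning, as in Bayati and Montanari (2011).

The step we have not seen elsewhere is to dominate the trained Jacobian by a noisy one, with the gate noise concentrated near the kink of the ReLU.

## 3 Problem setting

**Assumption 1.** The training inputs $x_1,\dots,x_n$ and the test point $x$ are unit vectors in $\mathbb R^d$. The initialization is independent of the training data and of $(x,u)$.

**Remark:** The test point may be a training point.

### 3.1 Network

The network is $W_L\phi(W_{L-1}\cdots\phi(W_1x))$ with $L\ge2$, hidden width $m$, and $\beta_2=\dots=\beta_{L-1}=\beta$. At initialization $W_l=\beta_lG_l$, where the $G_l$ are independent and standard Gaussian. Put $\kappa=\sqrt{2/m}$ and
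$$h_0=x,\qquad z_l=G_lh_{l-1},\qquad h_l=\kappa\,\phi(z_l),\qquad F(x;G)=z_L.$$
By homogeneity the network equals $\sigma F$, where
$$\sigma=\sqrt{m/2}\;\beta_1\beta_L\gamma^{L-2}.$$
The second term of (1) is therefore $\sqrt2\,\sigma\sqrt o$.

Hats denote quantities after training. The trained weights $\hat W_l=\beta_l\hat G_l$ may depend on the entire initialization. Put $\Delta_l=\hat G_l-G_l$.

**Definition 2** (*gates, flips and margins*). For $l<L$, the gates are $D_l=\operatorname{diag}(1\{z_{l,r}>0\})$, and likewise $\hat D_l$. The flip set $S_l$ consists of the neurons $r$ at which $D_l$ and $\hat D_l$ differ. The initial margins are $\zeta_l=z_l/\|h_{l-1}\|$, with $\zeta_l=(1,\dots,1)$ if $h_{l-1}=0$.

The chain rule gives $J_f(x)=\sigma\hat J$, where
$$\hat J=\hat G_L(\kappa\hat D_{L-1}\hat G_{L-1})\cdots(\kappa\hat D_1\hat G_1).\tag{2}$$
We write $J$ for the same product at initialization.

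**Remark:** Zhu et al. set a gate to 1 at a zero preactivation. Our proofs allow either choice in $\hat D_l$, and both choices give the same $J$ almost surely.

### 3.2 Discussion on lazy training

In lazy training at the usual scale (Jacot et al., 2018; Chizat et al., 2019), $\|\Delta_l\|$ stays of order one as $m$ grows. The following definition, used only from Theorem 2 on, makes this quantitative.

**Definition 3** (*$R$-lazy*). The trained network is $R$-lazy if, almost surely, one of the following holds.

(i) $\hat G$ is the last term of a finite sequence $G=G^0,G^1,\dots$ with
$$G_l^{t+1}=G_l^t+\sum_{i=1}^n\nabla_{G_l}\langle c_{t,i,l},F(x_i;G^t)\rangle,$$
where the vectors $c_{t,i,l}\in\mathbb R^o$ are arbitrary subject to
$$\sum_{t,i,l}\|c_{t,i,l}\|\le R,\qquad\max_{t,l}\|G^t_l-G_l\|\le R.$$

(ii) $\hat G$ is arbitrary subject to $\max_l\|\Delta_l\|\le Rm^{-1/4}$.

**Remark:** Gradient descent and SGD have the form (i) for any loss $\ell$. A full-batch step on $W$ with learning rate $\eta$ has $c_{t,i,l}=-\eta\sigma\beta_l^{-2}\nabla\ell_i/n$. For the schemes of Table 1 and $\eta=O(1/m)$, the first constraint bounds the accumulated residuals by a width-independent amount. If an algorithm is $R$-lazy only on some event, our results bound the contribution of that event: set $\hat G=G$ elsewhere.

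## 4 Main results

Section 4.1 gives the counterpart of (1), Section 4.2 treats gradient training, and Section 4.3 shows why conditions are needed.

### 4.1 Upper bound at every width and depth

The proof of the following theorem is in Appendix A.

**Theorem 1.** *Let Assumption 1 hold, and let $\rho,s\ge0$ and $\tau>0$. Suppose that almost surely, in every layer,*
$$\|\Delta_l\|\le\rho,\qquad|S_l|\le s,\qquad\sum_{r\in S_l}\zeta_{l,r}^2\le s\tau^2.$$
*Then, for all $d,o,m,L$, all initialization scales and all $\epsilon>0$,*
$$\frac{\mathscr P(f,\epsilon)}{\epsilon}\le e^{2L\sqrt{\rho^2+2s\tau}}\,\sqrt{mo/2}\;\beta_1\beta_L\gamma^{L-2}.$$
*In particular, (1) holds with an absolute constant whenever $\rho^2+s\tau=O(L^{-2})$.*

**Remark:** This allows each $G_l$ to move by $1/L$. It also allows $\sqrt m/L$ flips per layer, with margins of root mean square $1/(L\sqrt m)$. The untrained network is the case $\rho=s=0$.

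**Comparison with previous work:** Zhu et al. also work with a radius $\omega$ and, through the lemmas they cite, a number $s$ of changed gates. They estimate $\|\hat J-J\|$ by results that restrict the width. We never estimate this difference.

Their Lemma 4 also has a gap. It expresses $\omega^2$ through the deviation level and then integrates the tail bound over all levels, including those where $\omega^2<0$. That step produces the first term of (1). Since the term is not needed, its rise and fall in $m$ does not by itself indicate a phase transition.

### 4.2 Upper bound for gradient training

The next theorem assumes nothing about the gates. Its proof is in Appendix B.

**Theorem 2.** *For all $L,n,o$ there is a finite function $C(R)$, with $C(R)\to1$ as $R\to0$, such that under Assumption 1 every $R$-lazy network satisfies*
$$\frac{\mathscr P(f,\epsilon)}{\epsilon}\le C(R)\,\sqrt{mo/2}\;\beta_1\beta_L\gamma^{L-2}.$$
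*The function does not depend on $m$, $d$, the initialization scales or the data. In particular, there is $R_0(L,n,o)>0$ such that (1) holds with constant 1, at every width, whenever $R\le R_0$.*

### 4.3 Necessity of a quantitative laziness condition

Both examples below have $L=2$ and $o=1$, and $\mathcal D_X$ is a point mass. The proof is in Appendix C.

**Theorem 3.**

*(a) Let $d=n=1$, $x=x_1=y_1=1$ and $\beta_1=\beta_2=m^{-1/3}$. Take one gradient step on $\frac12(f-1)^2$ with learning rate $m^{-1/3}$. As $m\to\infty$, the ratios $\|\hat W_l-W_l\|_F/\|W_l\|_F$ tend to 0 in probability and the right side of (1) tends to 0. However, $\liminf\mathscr P(f,\epsilon)/\epsilon\ge1/4$.*

*(b) Let $d=2$. For every $R>0$ there are weights satisfying Definition 3(ii) with*
$$\liminf_{m\to\infty}\frac{\mathscr P(f,\epsilon)}{\epsilon\sigma}\ge c_1R^{2/3},$$
*where $c_1>0$ is absolute.*

**Remark:** By (a), vanishing relative movement, which is how Zhu et al. measure laziness, does not imply (1). By (b), the radius $m^{-1/4}$ in (ii) cannot be multiplied by any factor tending to infinity. At the usual radius of order one, some information on the gates or on the algorithm is therefore necessary.

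## 5 Conclusions

The Jacobian of a ReLU network is affine in each weight matrix and in each gate matrix. This lets us replace training by independent noise and then repeat the variance calculation used at initialization. The result is (1) without its first term, under explicit laziness conditions.

## Appendix introduction

Appendix A contains the whole proof of Theorem 1 and can be read alone. Appendices B and C prove Theorems 2 and 3. Appendix D states the limitations.

## A Proof of the upper bound at every width and depth

### A.1 Relevant lemmas

**Lemma 1** (noise dominates a perturbation). *Let $X,G,\hat G$ be fixed matrices and $v$ a fixed vector, of compatible sizes. Let $D,\hat D$ be diagonal 0/1 matrices that differ on the set $S$. Let $\Xi,\xi$ be standard Gaussian, and let $\lambda,w_r>0$. Then*
$$\|X\hat Gv\|^2\le\Big(1+\frac{\|\hat G-G\|^2}{\lambda}\Big)\,\mathbb E\big\|X(G+\sqrt\lambda\,\Xi)v\big\|^2,$$
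$$\|X\hat Dv\|^2\le\Big(1+\sum_{r\in S}\frac1{w_r}\Big)\,\mathbb E\big\|X\big(D+\operatorname{diag}(\sqrt{w_r}\,\xi_r)\big)v\big\|^2.$$

*Proof.* The two expectations equal
$$\|XGv\|^2+\lambda\|X\|_F^2\|v\|^2\qquad\text{and}\qquad\|XDv\|^2+\sum_rw_rv_r^2\|Xe_r\|^2.$$
Now apply Cauchy–Schwarz to the right sides of
$$\|X\hat Gv\|\le\|XGv\|+\|\hat G-G\|\,\|X\|_F\|v\|,\qquad\|X\hat Dv\|\le\|XDv\|+\sum_{r\in S}|v_r|\,\|Xe_r\|.\qquad\square$$

Fix $\lambda,\tau>0$. A gate with margin $a$ will receive noise of variance
$$w(a)=\frac{\lambda\tau}{\tau^2+a^2}.$$

**Lemma 2** (one neuron). *Let $g$ be standard Gaussian and let $h,v$ be fixed vectors. Put $\zeta=g^\top h/\|h\|$, or $\zeta=1$ if $h=0$. Then*
$$\mathbb E\Big[\big(1\{g^\top h>0\}+w(\zeta)\big)\big((g^\top v)^2+\lambda\|v\|^2\big)\Big]\le\tfrac12e^{4\lambda}\|v\|^2.$$

*Proof.* Call the first factor $\psi$. If $h=0$, then $\psi=w(1)\le\lambda/2$ and the claim follows.

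Otherwise $\zeta$ is standard normal, with density at most $(2\pi)^{-1/2}$. Since $\int w=\pi\lambda$ and $a^2w(a)\le\lambda|a|/2$, both $\mathbb E\psi$ and $\mathbb E[\psi\zeta^2]$ are at most $(1+3\lambda)/2$.

Write $g^\top v=a\zeta+b\zeta'$, where $\zeta'$ is an independent standard normal and $a^2+b^2=\|v\|^2$. The expectation in the lemma is
$$a^2\,\mathbb E[\psi\zeta^2]+(b^2+\lambda\|v\|^2)\,\mathbb E\psi\le\tfrac12(1+3\lambda)(1+\lambda)\|v\|^2\le\tfrac12e^{4\lambda}\|v\|^2.\qquad\square$$

### A.2 Proof of Theorem 1

Fix $x$ and $u$. Using fresh independent standard Gaussian noise, set
$$\tilde G_l=G_l+\sqrt\lambda\,\Xi_l,\qquad\tilde D_l=D_l+\operatorname{diag}\big(\sqrt{w(\zeta_{l,r})}\,\xi_{l,r}\big).$$
Let $v_0=u$ and $v_l=\kappa\tilde D_l\tilde G_lv_{l-1}$. Define $Z\ge0$ by $Z^2=\mathbb E_{\rm noise}\|\tilde G_Lv_{L-1}\|^2$.

Hold $G$ and $\hat G$ fixed. Use Lemma 1 to replace the $2L-1$ matrices in (2) by their noisy versions, one at a time. The multipliers do not involve the noise, so
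$$\|\hat Ju\|^2\le KZ^2,\qquad K=\prod_{l\le L}\Big(1+\frac{\|\Delta_l\|^2}\lambda\Big)\prod_{l<L}\Big(1+\frac{q_l}\lambda\Big),\tag{3}$$
where $q_l=\sum_{r\in S_l}(\tau+\zeta_{l,r}^2/\tau)$.

The variable $Z$ does not depend on the training. Condition on the initial weights and the noise below layer $l$, which determine $h_{l-1}$ and $v_{l-1}$. After averaging over $\xi_l$ and $\Xi_l$, Lemma 2 shows that each coordinate of $v_l$ has second moment at most $\frac12\kappa^2e^{4\lambda}\|v_{l-1}\|^2$. Since $m\kappa^2=2$, this gives $\mathbb E\|v_l\|^2\le e^{4\lambda}\,\mathbb E\|v_{l-1}\|^2$. The last layer multiplies the second moment by $(1+\lambda)o$. Hence
$$\mathbb EZ^2\le e^{4\lambda L}\,o\,\|u\|^2.\tag{4}$$

Inequalities (3) and (4) hold for arbitrary trained weights. Under the hypotheses of the theorem $q_l\le2s\tau$, so $K\le\exp(L(\rho^2+2s\tau)/\lambda)$. Therefore
$$\mathbb E\|\hat Ju\|\le\exp\Big(2\lambda L+\frac{L(\rho^2+2s\tau)}{2\lambda}\Big)\sqrt o\,\|u\|.$$
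Take $\lambda=\frac12\sqrt{\rho^2+2s\tau}$, or let $\lambda\downarrow0$ if this is zero. Multiply by $\sigma$ and average over $x$ and $u$, using $\|u\|\le\epsilon$. $\square$

## B Proof of the upper bound for gradient training

We bound the factor $K$ in (3). Condition on the data, on $x_0:=x$ and on $u$, and normalize $\|u\|=1$. Fix $\bar R\ge1$ and let $0<R\le\bar R$. Constants in this appendix, including those in $\lesssim$, depend only on $\bar R,L,n,o$ and on the order of any moment taken.

A superscript $j\in\{0,\dots,n\}$ indicates the input $x_j$. At initialization, for $k\le l$, define
$$P^j_{l,k}=(\kappa G_lD^j_{l-1})\cdots(\kappa G_{k+1}D^j_k),\qquad B^j_l=(P^j_{L,l})^\top,\qquad A^j_l=\kappa G_{l+1}^\top B^j_{l+1},$$
with $P^j_{l,l}=I$. Then $B^j_l=D^j_lA^j_l$ for $l<L$, and
$$\nabla_{G_l}\langle c,F(x_j;G)\rangle=B^j_l\,c\,(h^j_{l-1})^\top.$$
For $l<L$, put
$$Y^j_{l,r}=1+\sqrt m\Big(\|e_r^\top A^j_l\|+\sum_{i=1}^n\sum_{k\le l}\|e_r^\top P^j_{l,k}B^i_k\|\Big),\qquad U=\sum_{j,\;l<L,\;r}\frac{(Y^j_{l,r})^4}{1+m(\zeta^j_{l,r})^2}.$$

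Let $\Omega$ be the event that $\|\kappa G_l\|\le C_0$ for all $l\ge2$ and $2^{-l}\le\|h^j_l\|\le2^l$ for all $j$ and $l<L$. For a suitable $C_0=C_0(o)$ and an absolute $c_0>0$,
$$\mathbb P(\Omega^c)\lesssim e^{-c_0m}.$$
This follows from two standard facts (Vershynin, 2018, Theorems 4.4.5 and 2.8.1).

- A standard Gaussian $a\times b$ matrix has norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$.
- An average of $m$ i.i.d. subexponential variables deviates from its mean by a fixed amount with probability exponentially small in $m$. We apply this to $\|h_l\|^2/\|h_{l-1}\|^2=\frac1m\sum_r2\phi(\zeta_{l,r})^2$, which has mean 1 given $h_{l-1}\neq0$.

On $\Omega$, the norms of all $P$, $A$, $B$ and $h$ are $\lesssim1$. The same holds for any weights with $\max_l\|\Delta_l\|\le R$.

### B.1 Relevant lemmas

**Lemma 3** (few flips). *On $\Omega$, an $R$-lazy network satisfies, in every hidden layer,*
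$$|S_l|\lesssim\sqrt m+U,\qquad m\sum_{r\in S_l}\zeta_{l,r}^2\lesssim R^2(\sqrt m+U).$$

*Proof.* Here hats refer to any iterate. In case (ii) the only iterate is $\hat G$. Let
$$N=\sqrt m+\max\sum_{r\in S^j_l}(Y^j_{l,r})^2,\qquad\nu=\sqrt{N/m},$$
where the maximum is over all iterates, inputs and hidden layers. Then $|S^j_l|\le N$ and $\nu\ge m^{-1/4}$. We omit the superscript $j$.

*Backward pass.* We have $\hat B_L=B_L$ and
$$\hat B_l-B_l=(\hat D_l-D_l)A_l+\kappa\hat D_l\Delta_{l+1}^\top B_{l+1}+\kappa\hat D_l\hat G_{l+1}^\top(\hat B_{l+1}-B_{l+1}).$$
The first term has norm at most $\nu$ by the definition of $Y$. The second has norm $\lesssim m^{-1/2}\le\nu$. Downward induction gives $\|\hat B_l-B_l\|\lesssim\nu$.

*Weights.* In case (i), sum the gradient steps and replace each $\hat B^i_k$ by $B^i_k$. This gives
$$\Delta_k=\sum_{i=1}^nB^i_kM_{i,k}+E_k,\qquad\|M_{i,k}\|\lesssim R,\quad\|E_k\|\lesssim R\nu.\tag{5}$$
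In case (ii), (5) holds with $M_{i,k}=0$.

*Forward pass.* Put $\delta_l=\hat z_l-z_l$. Since $\phi(\hat z_k)-\phi(z_k)=D_k\delta_k+(\hat D_k-D_k)\hat z_k$,
$$\delta_l=\sum_{k\le l}P_{l,k}\Delta_k\hat h_{k-1}+\sum_{k<l}P_{l,k+1}\,\kappa G_{k+1}(\hat D_k-D_k)\hat z_k.$$
Let $a_l$ be the norm of $\delta_l$ restricted to $S_l$. At a flipped neuron, $|z_{l,r}|+|\hat z_{l,r}|=|\delta_{l,r}|$. The second sum therefore has norm $\lesssim\sum_{k<l}a_k$.

By (5), the first sum is a vector with coordinates $\lesssim RY_{l,r}/\sqrt m$ in absolute value, plus a vector of norm $\lesssim R\nu$. Thus $a_l\lesssim R\nu+\sum_{k<l}a_k$, and induction gives $a_l\lesssim R\nu$. Since $\|h_{l-1}\|\ge2^{-L}$,
$$m\sum_{r\in S_l}\zeta_{l,r}^2\lesssim ma_l^2\lesssim R^2N.$$

*Closing the estimate.* By Cauchy–Schwarz,
$$\Big(\sum_{r\in S_l}Y_{l,r}^2\Big)^2\le U\sum_{r\in S_l}(1+m\zeta_{l,r}^2)\lesssim UN.$$
Taking the maximum gives $N\lesssim\sqrt m+\sqrt{UN}$, so $N\lesssim\sqrt m+U$. $\square$

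**Lemma 4** (moments at initialization). *For every integer $p\ge1$, $\mathbb E[1_\Omega U^p]\lesssim m^{p/2}$.*

*Proof.* Fix $j,l,r$ and write $\zeta=\zeta^j_l$. Below, each $\xi$ denotes a variable that is centered Gaussian with variance at most 1, conditionally on some $\sigma$-field determining $\zeta$. Its moments given $\zeta$ are therefore bounded. We set $\xi=0$ when a vector to be normalized vanishes. All inequalities are asserted on $\Omega$, but we never condition on $\Omega$.

We claim that
$$Y^j_{l,r}\lesssim1+|\zeta_r|+\sum|\xi|,\tag{6}$$
with a bounded number of terms in the sum.

Fix $i\in\{0,\dots,n\}$. Let $g_r^\top$ be row $r$ of $G_l$, and let $\Pi$ project onto the span of $h^i_{l-1}$ and $h^j_{l-1}$. This span has at most one direction orthogonal to $h^j_{l-1}$. Conditioning on the lower layers and on $\zeta$ gives
$$|\zeta^i_{l,r}|\le\|\Pi g_r\|\le|\zeta_r|+|\xi|.\tag{7}$$

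*Rows of $A^i_l$ and $B^i_l$.* Let $b$ be a column of $B^i_{l+1}$ and let $\theta=h^i_l/\|h^i_l\|$. The corresponding entry in row $r$ of $A^i_l$ is
$$\kappa\theta_r\,b^\top G_{l+1}\theta+\kappa\,b^\top G_{l+1}(e_r-\theta_r\theta).$$
The first term has size $\lesssim|\theta_r|\lesssim|\zeta^i_{l,r}|/\sqrt m$. The vector $b$ depends on $G_{l+1}$ only through $G_{l+1}\theta$. Given $G_{l+1}\theta$ and all other layers, the second term is $\kappa\|b\|\xi$. By (7), $\sqrt m\,\|e_r^\top A^i_l\|$ obeys the bound in (6). So does $\sqrt m\,\|e_r^\top B^i_l\|$, which handles $k=l$.

*Rows of $P^j_{l,k}B^i_k$ for $k<l$.* This matrix equals $\kappa^2G_lMG_l^\top B^i_l$, where
$$M=D^j_{l-1}P^j_{l-1,k}(P^i_{l-1,k})^\top D^i_{l-1}$$
depends only on the lower layers and has norm $\lesssim1$. For a column $b$ of $B^i_l$, the entry in row $r$ is
$$\kappa^2(g_r^\top Mg_r)\,b_r+\kappa\,g_r^\top v,\qquad v=\kappa MG_l^\top(b-b_re_r).$$
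The first term has size $\lesssim|b_r|$, which was just bounded. We have $\|v\|\lesssim1$, and $v$ depends on $g_r$ only through $\Pi g_r$. Conditioning on $\Pi g_r$ and all other weights gives $|g_r^\top v|\lesssim\|\Pi g_r\|+|\xi|$. With (7), this proves (6).

By (6) and Minkowski's inequality given $\zeta$, the $(j,l)$ part of $1_\Omega U$ has conditional $L^p$ norm
$$\lesssim\sum_r\frac{1+\zeta_r^4}{1+m\zeta_r^2}\le\sum_r\frac1{1+m\zeta_r^2}+\frac{\|\zeta\|^2}m.$$
If $h^j_{l-1}=0$, this is at most 2. Otherwise $\zeta$ is standard Gaussian, and the last term has bounded moments. The remaining sum has independent terms in $[0,1]$, with total mean at most $\sqrt{\pi m/2}$. Expanding its $p$-th power and discarding repeated factors bounds its $p$-th moment by $Cm^{p/2}$. $\square$

### B.2 Proof of Theorem 2

Use (3) and (4) with $\tau=R/\sqrt m$ and $\lambda=\sqrt R$. Put $V=1+U/\sqrt m$. On $\Omega$, Lemma 3 gives $q_l\lesssim RV$, so $K\le(1+C\sqrt R\,V)^{2L}$. By Lemma 4, $\mathbb E[1_\Omega K]\le1+C\sqrt R$. Hence
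$$\mathbb E[1_\Omega\|\hat Ju\|]\le\big(\mathbb E[1_\Omega K]\;\mathbb EZ^2\big)^{1/2}\le(1+C\sqrt R)\sqrt o.$$

Off $\Omega$, use the crude bound
$$\|\hat Ju\|\le(\|G_1u\|+R)\prod_{l\ge2}\kappa(\|G_l\|+R),$$
whose right side has $L^2$ norm $\lesssim\sqrt m$. By Cauchy–Schwarz, we obtain altogether
$$\mathbb E\|\hat Ju\|\le\big(1+C\sqrt R+C\sqrt m\,e^{-c_0m/2}\big)\sqrt o.\tag{8}$$
This is bounded uniformly in $m$. Since $\bar R$ was arbitrary, $C(R)$ can be taken finite for every $R$.

It remains to show that we can take $C(R)\to1$. By (8), it suffices to treat each fixed $m$. Let $R\le1$ and
$$H=(1+\|G_1x\|+\|G_1u\|)\prod_{l\ge2}(1+\|G_l\|).$$
Let $\mu$ be the least $|z_{l,r}|$ over hidden layers with $h_{l-1}\ne0$. Then $\mu>0$ almost surely. Induction over the layers gives $\|\hat z_l-z_l\|\le CRH$ and $\|\hat Ju\|\le CH$.

If $CRH<\mu$, no gate flips in those layers. Then either all gates agree, or some $\hat D_l=D_l=0$ and both Jacobians vanish. In both cases $\|\hat Ju-Ju\|\le CRH$. Appendix A gives $\mathbb E\|Ju\|\le\sqrt o$, so
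$$\mathbb E\|\hat Ju\|\le\sqrt o+CR\,\mathbb EH+C\big(\mathbb EH^2\cdot\mathbb P(CRH\ge\mu)\big)^{1/2}.$$
Moreover,
$$\mathbb P(CRH\ge\mu)\le\mathbb P(\mu\le\sqrt R)+C\sqrt R\,\mathbb EH.$$
The law of $\mu$ does not depend on $d,x,u$, and $\mathbb EH^2$ is bounded independently of them. The error terms therefore tend to 0 uniformly as $R\to0$. Multiplying by $\sigma$ and averaging completes the proof. $\square$

## C Proof of the necessity of a quantitative condition

**Proof of Theorem 3(a).** Write $G_1=(z_r)$ and $G_2=(a_r)$. The initial output $f_0=m^{-2/3}\sum_ra_r\phi(z_r)$ has mean 0 and variance $m^{-1/3}/2$. So $c=m^{-1/3}(1-f_0)$ tends to 0 in probability, and it is positive with probability tending to 1. The gradient step is
$$\hat a_r=a_r+c\,\phi(z_r),\qquad\hat z_r=z_r+c\,a_r1\{z_r>0\}.$$
Both relative movements therefore tend to 0 in probability.

For $z,c>0$, we have $a\,\phi(z+ca)\ge az$ and $\phi(z+ca)\ge z+ca$. Hence
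$$(a+cz)\,\phi(z+ca)\ge(1+c^2)az+cz^2.$$
Neurons with $z_r\le0$ contribute nothing. When $c>0$, the trained output thus satisfies
$$f(1)\ge(1+c^2)f_0+(1-f_0)\,\frac1m\sum_r\phi(z_r)^2,$$
and the right side tends to $1/2$ in probability.

By homogeneity $f'(1)=f(1)$, so $\mathscr P/\epsilon=\frac12\mathbb E|f(1)|$ has lower limit at least $1/4$. The right side of (1) is $\sqrt8\,m^{1/3}e^{-m/8}+m^{-1/6}$, which tends to 0. $\square$

**Proof of Theorem 3(b).** Let $x=e_1$. Write $(z_r,z'_r)$ for the rows of $G_1$, and $G_2=(a_r)$. Put $k=(R/2)^{2/3}$ and
$$S=\{r:\ -k/\sqrt m<z_r<0,\ \ a_rz'_r>0\}.$$
If $|S|\le k\sqrt m$, replace $z_r$ by $-z_r$ for every $r\in S$. Otherwise change nothing. In either case $\|\Delta_1\|\le2k^{3/2}m^{-1/4}=Rm^{-1/4}$.

Since $\mathbb E\phi(a_rz'_r)=1/\pi$, Chebyshev's inequality gives, in probability,
$$\frac{|S|}{\sqrt m}\to\frac k{2\sqrt{2\pi}},\qquad\kappa\sum_{r\in S}a_rz'_r\to k\pi^{-3/2}.$$
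So the change is made with probability tending to 1. When it is made, it adds the nonnegative amount $\kappa\sum_{r\in S}a_rz'_r$ to $Je_2$. As $\mathbb E[Je_2]=0$, Fatou's lemma gives $\liminf\mathbb E\|\hat J\|\ge k\pi^{-3/2}$.

Finally, rotational invariance of $u$ in the disc gives $\mathscr P=\frac4{3\pi}\,\epsilon\sigma\,\mathbb E\|\hat J\|$. $\square$

## D Limitation and discussion

We do not prove (1) with laziness left unspecified, because Theorem 3 refutes that statement. Theorem 1 has explicit dependence on every parameter but assumes bounds on the flips. Theorem 2 removes that assumption, but its threshold $R_0$, and its constant for larger $R$, depend on $L,n,o$. We have not optimized this dependence, and the proof loses factors at least exponential in $L$.

Like Zhu et al., we take laziness as a hypothesis and do not prove that an optimizer converges. Their results on non-lazy training are outside the scope of this paper.
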